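# Approximate Multi-Cost Configuration Over Smooth DNNF Circuits in Almost-Linear Time per Session

Claude

*Autonomous unpublished manuscript*

## Abstract

A product configurator has to tell its user, after each choice, which values can still be completed to a solution of acceptable cost. For two additive costs over a *multi-valued decision diagram* (MDD) with $m$ edges and $n$ variables, the approximation scheme of Andersen, Hadzic and Pisinger takes $O(mn/\epsilon)$ time per choice, and hence $O(mn^2/\epsilon)$ time for a session of $n$ choices.

We show that an *entire session* can be processed deterministically in time $m^{1+o(1)}(k\log W/\epsilon)^{O(k)}$, for $k$ additive costs with nonnegative integer coefficients and totals at most $W$. The result holds for every smooth circuit of size $m$ in *decomposable negation normal form* (DNNF), a representation that can be exponentially smaller than an MDD. Each cost may be bounded from below as well as from above, and the interaction is complete and backtrack-free. We assume that choices are not retracted, and we allow every bound to be missed by a factor $1+\epsilon$. Keeping even one bound exact within this running time would give an almost-quadratic algorithm for the min-plus matrix product.

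## 1. Introduction

In interactive configuration a user builds a solution to a set of constraints by assigning one variable at a time. After each assignment the system displays the *valid domains*, that is, the values that still take part in some solution. Finding these values is NP-hard, so the constraints are usually compiled in advance into a decision diagram or a circuit. Restrictions on price, weight or quality are known only once the user arrives, and must be handled on top of the compiled structure.

Andersen, Hadzic, and Pisinger (2010) studied this task for MDDs and additive costs. They showed that one cost bound can be handled in linear time, that two bounds make the problem NP-hard, and that arbitrarily many make it strongly NP-hard. For two upper bounds they gave a fully polynomial approximation scheme which respects one bound and exceeds the other by a factor of at most $1+\epsilon$. It takes $O(mn/\epsilon)$ time on an MDD with $m$ edges and $n$ variables, and it is rerun after every assignment.

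Two recent graph algorithms improve on this. Ashvinkumar (2026) approximates paths under any fixed number of upper bounds in near-linear time, relaxing all of them. Running his algorithm after each assignment brings a session over an MDD down to roughly $mn$. Cui, Li, Miao, and Wang (2026) maintain approximate single-source distances under edge deletions in almost-linear total time, which covers an MDD with one upper bound. Both results concern paths and upper bounds. They do not cover circuits with conjunctions, where a solution is a tree, or requests such as "quality at least $K_1$ and price between $K_2$ and $K_3$".

We give a deterministic configurator for smooth DNNF circuits with two-sided bounds on $k$ additive costs. If the circuit has size $m$, the coefficients are nonnegative integers and the totals are at most $W$, then a whole session, including initialization, takes time

$$m^{1+o(1)}\,(k\log W/\epsilon)^{O(k)}. \tag{1}$$

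For fixed $k$ and $\epsilon$ and polynomially bounded $W$, this is within a subpolynomial factor of reading the circuit once. It remains so for $k=o(\log m/\log\log m)$. For every value of every variable, the algorithm maintains an approximation of *all* cost vectors attainable with that value, including dominated ones. As a consequence we can also process bounded pairwise costs over bounded domains, with additive error $\epsilon n^2$.

The result has limits. The user does not retract assignments, and the time bound is for the session rather than for each step. Unlike the scheme of Andersen et al., ours relaxes every bound. We give evidence that neither retraction nor an exact bound can be supported in this time. Our dependence on $\epsilon$ is a larger polynomial than theirs, and the gain is asymptotic: for fixed $\epsilon$ it is a polynomial factor when $n\ge m^{\Omega(1)}$.

Section 2 fixes notation and states the data structure we rely on. Section 3 maintains discounted labels in a graph, and Section 4 uses them to approximate the cost vectors of paths. Section 5 proves the main results, Theorems 8 and 9. Section 6 discusses stronger guarantees, Section 7 reviews related work, and Section 8 concludes.

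## 2. Preliminaries

Throughout, $0<\epsilon\le 1/2$ and $\log$ is to base 2. We use a word RAM with words of $\Theta(\log(mW))$ bits.

### 2.1 Interactive Configuration

We are given variables $x_1,\dots,x_n$ with finite domains $D_1,\dots,D_n$ and a set $Sol$ of solutions. Each value $a\in D_i$ has a cost vector $c(i,a)\in\mathbb N^k$, where $0\in\mathbb N$. The cost of an assignment is the sum of the costs of its values. We let $W\ge2$ bound every coordinate of the cost of every assignment.

A *window* is a box $I=\prod_{j=1}^k[K_j^-,K_j^+]$ with $0\le K_j^-\le K_j^+$. For $s\ge1$ we write $I^s=\prod_j[K_j^-/s,\ sK_j^+]$. Given a partial assignment $\rho$ and an unassigned variable $x_i$, the valid domain $VD_i[\rho,I]$ consists of those $a\in D_i$ for which some solution extends $\rho\cup\{(x_i,a)\}$ and has its cost in $I$.

**Definition 1 ($\epsilon$-configurator)** *Given a window $I$, an $\epsilon$-configurator may report at the start that no solution has its cost in $I$, provided this is true. Otherwise it maintains for every unassigned variable an explicit nonempty set $S_i$ with*
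$$VD_i[\rho,I]\subseteq S_i\subseteq VD_i[\rho,I^{1+\epsilon}].$$
*In each step of a* session *the user picks any unassigned $x_i$ and assigns it any value in $S_i$.*

Thus every solution with cost in $I$ is reachable, the user never has to backtrack, and the final solution has its cost in $I^{1+\epsilon}$. The user's choices may depend on everything displayed so far.

### 2.2 Decision Diagrams and Circuits

**Definition 2 (Smooth DNNF)** *A smooth DNNF is a rooted acyclic circuit whose leaves are literals $x_i=a$ and whose other gates are $\vee$-gates and binary $\wedge$-gates. Let $var(g)$ be the set of variables below gate $g$. The children of an $\wedge$-gate have disjoint variable sets, the children of an $\vee$-gate have equal variable sets, and the root has all variables. The size $m$ is the number of gates and wires.*

A *certificate* of a leaf is the leaf itself. A certificate of an $\vee$-gate consists of the gate and a certificate of one child. A certificate of an $\wedge$-gate consists of the gate and certificates of both children. A certificate of $g$ contains exactly one literal for each variable of $var(g)$, and contains no gate twice. The circuit represents the set $Sol$ of assignments given by certificates of the root. We merge equal leaves and discard values that label no leaf.

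A merged MDD in the sense of Andersen et al. (2010) has one layer per variable, and each path from the root to the terminal spells a solution. Write each node in layer $i$ as the disjunction, over its outgoing edges, of the literal on the edge conjoined with the successor node, omitting the terminal. This gives a smooth DNNF of linear size. In the other direction an exponential increase can be unavoidable (Darwiche & Marquis, 2002).

### 2.3 Approximating Sets of Costs

**Definition 3** *For $z,z'\in\mathbb N^k$ we write $z\approx_\delta z'$ if $e^{-\delta}z_j\le z'_j\le e^{\delta}z_j$ for all $j$. For sets we write $A\approx_\delta A'$ if every element of either set is in this relation to some element of the other.*

Errors add under composition: $A\approx_\delta A'\approx_{\delta'}A''$ implies $A\approx_{\delta+\delta'}A''$. They do not grow under unions and sums. With $A+B=\{a+b\mid a\in A,b\in B\}$,

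$$A\approx_\delta A',\ B\approx_\delta B'\quad\Longrightarrow\quad A\cup B\approx_\delta A'\cup B',\ \ A+B\approx_\delta A'+B'. \tag{2}$$

### 2.4 Min-Ratio Cuts

Let $H$ be an undirected graph with edge capacities. For a vector $\Delta$ on its vertices put $\|\Delta\|=\sum_{\{v,u\}}cap(v,u)\,|\Delta(v)-\Delta(u)|$. A *gradient* is a vector $g$ on the vertices whose entries sum to zero. We use the following result of van den Brand et al. (2024, Definition 5.2 and Theorem 5.4 of the arXiv version), stated with the sign of $g$ reversed and the capacities rescaled.

**Theorem 1 (van den Brand et al.)** *Let $H$ have size $O(M)$, capacities between $M^{-O(1)}$ and $M^{O(1)}$, and gradient entries of absolute value at most $M^{O(1)}$. Let $0<\zeta<1$. For some $1\le\alpha\le M^{o(1)}$, a deterministic data structure maintains a vertex potential $Y$, starting from a given one, with the following operations.*

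1. *Insert or delete an edge, transfer gradient between two vertices, or read an entry of $Y$.*
2. *Report a pair $(\hat g,\hat u)$ such that an implicitly stored vertex set $S$ satisfies $\langle g,\mathbf 1_S\rangle=\hat g$, $\|\mathbf 1_S\|\le\hat u$ and $\hat g/\hat u\ge\alpha^{-1}\max_\Delta\langle g,\Delta\rangle/\|\Delta\|$.*
3. Toggle: *given $0<\sigma\le1/\hat u$, add $\sigma\mathbf 1_S$ to $Y$ and return a set of edges. This set includes every edge for which $cap(v,u)(Y(v)-Y(u))$ has changed by at least $\zeta$ since the edge was inserted or last returned.*

*Initialization takes $M^{1+o(1)}$ time. Each operation and each returned edge takes $M^{o(1)}$ amortized time. The first $t$ toggles return at most $tM^{o(1)}/\zeta$ edges in total.*

We allow parallel edges in $H$. They can be removed by subdividing each edge with a vertex of gradient zero and halving the threshold $\zeta$.

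## 3. Maintaining Discounted Labels

Our basic tool is a variant of shortest path labeling in which each edge discounts the label of its end node.

**Definition 4 (Discounted system)** *A discounted system is a directed acyclic graph $(V,E)$ with a sink $o$, where each edge $e$ has a discount $\gamma_e\in[0,1]$ and a weight $w_e\in[0,1]$. Its labels are $F(o)=0$ and, for $v\ne o$,*
$$F(v)=\min\Big\{1,\ \min_{e:v\to u}\big(w_e+\gamma_eF(u)\big)\Big\}.$$
*An update increases one weight within $[0,1]$.*

We want all labels to within $O(\eta)$, where $1/\eta$ is a positive integer. Rounding at every node would let the error grow with the depth of the graph. We instead adapt the dual interior point method of van den Brand et al. (2024).

### 3.1 Overall Approach

Give every $v\ne o$ a *cap edge* $v\to o$ with weight 1 and discount 0, so that $F(v)$ is a minimum over edges. Let $M$ be the least power of two with $M\ge|V|+|E|+1/\eta$. Round all discounts and weights down to multiples of $M^{-2}$. This lowers a label by at most $2M^{-2}$ per edge of a longest path, hence by at most $2\eta$. Until Proposition 4, $F$ refers to the rounded system. Put

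$$\lambda=\lceil \ln(M+1)/\eta\rceil,\qquad \zeta=\frac1{21\alpha},\qquad T=\lceil15\lambda M/\zeta^2\rceil,$$

and let $\mu$ be the largest power of two not exceeding $\eta/(MT)$.

We keep a vector $y$ with $y(o)=0$ and a *padding* $\pi_e\ge0$ for each edge, initially zero. The *slack* of $e:v\to u$ is

$$s_e=w_e+\pi_e+\gamma_ey(u)-y(v).$$

Number the nodes $0,1,\dots$ in reverse topological order, beginning with $o$, and let $y(v)$ initially be minus the number of $v$ divided by $M$. Then all slacks are at least $1/M$.

Each edge stores an approximation $f_e$ of $1/s_e$. For vectors with $\Delta(o)=0$ we define

$$\langle g,\Delta\rangle=\sum_{e:v\to u}\Big(4\lambda\Delta(v)-f_e\big(\Delta(v)-\gamma_e\Delta(u)\big)\Big),$$

$$\|\Delta\|=\sum_{e:v\to u}\Big(\gamma_ef_e|\Delta(v)-\Delta(u)|+\big((1-\gamma_e)f_e+\lambda\big)|\Delta(v)|\Big).$$

This is the norm of a graph $H$ in which $e$ contributes two edges, $\{v,u\}$ and $\{v,o\}$. The first is omitted if $\gamma_e=0$. We choose $g(o)$ so that $g$ sums to zero, apply Theorem 1, and represent $y$ as $Y-Y(o)$. Algorithm 1 produces the estimates $\tilde F$, which start at zero.

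---

**Algorithm 1**: Maintain discounted labels.

*Refresh*$(e:v\to u)$:

1. Read $y(v)$ and $y(u)$. If $s_e<\mu$, add $\mu$ to $\pi_e$.
2. Choose a dyadic $f_e$ of $O(\log M)$ bits with $|f_es_e-1|\le\zeta$.
3. Replace the edges of $H$ contributed by $e$, and update $g$.
4. If $e$ is a cap edge, set $\tilde F(v)\leftarrow\max\{\tilde F(v),\ \eta\lfloor y(v)/\eta\rfloor-\eta\}$.

Refresh all edges at the start, and refresh an edge whenever its weight increases. In both cases continue as follows.

**while** $\hat g/\hat u\ge7\zeta$ **do**

- toggle with the power of two $\sigma$ for which $\zeta/2<\sigma\hat u\le\zeta$;
- refresh every $e$ that contributed a returned edge.

---

### 3.2 Running Time and Accuracy

**Lemma 2** *All slacks remain positive, and $|f_es_e-1|\le3\zeta$ whenever the loop condition is tested. There are fewer than $T$ toggles in total. At all times $y\le F+\eta$ and the bounds required in Theorem 1 hold.*

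**Proof 2** When the loop condition is tested, each edge of $H$ has seen a capacity-weighted change of less than $\zeta$ since its insertion. Since
$$y(v)-\gamma_ey(u)=\gamma_e(y(v)-y(u))+(1-\gamma_e)y(v),$$
the product $f_es_e$ has changed by at most $2\zeta$ since the last refresh of $e$. Hence $|f_es_e-1|\le3\zeta$.

Consider the potential
$$\Phi=\sum_{e:v\to u}\big(4\lambda y(v)+\ln s_e\big).$$
A toggle adds to $y$ a vector $\Delta$ with $\langle g,\Delta\rangle=\sigma\hat g$ and $\|\Delta\|\le\sigma\hat u\le\zeta$. The resulting slack changes $\xi_e$ satisfy $\sum_ef_e|\xi_e|\le\|\Delta\|$. Thus every $s$ between the old and the new slack of $e$ satisfies $|f_es-1|\le4\zeta$. As $\zeta\le1/21$, this gives $s>0$ and $|1/s-f_e|\le5\zeta f_e$. Therefore $\Phi$ grows by at least
$$\langle g,\Delta\rangle-5\zeta\|\Delta\|\ge(7\zeta-5\zeta)\sigma\hat u\ge\zeta^2 .$$
Increasing a weight or a padding does not decrease $\Phi$.

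Now consider any time at which at most $T$ toggles have occurred. A slack can fall below $\mu$ only through a toggle, and one addition to the padding restores it. So $\pi_e\le T\mu\le\eta/M$. If $e:v\to u$ attains $F(v)$, then $s_e>0$ gives
$$y(v)-F(v)\le\pi_e+\gamma_e\big(y(u)-F(u)\big).$$
Induction along the graph yields $y\le F+\eta\le2$.

It follows that $s_e\le4-y(v)$, so the term of $e$ in $\Phi$ is at most $(4\lambda-1)y(v)+3\le9\lambda$. Initially each term is at least $-4\lambda-\ln M\ge-5\lambda$. Hence the number of toggles so far is at most $14\lambda M/\zeta^2<T$, and it never reaches $T$.

Since $\Phi$ never decreases, each term is at least $-14\lambda M$, which gives $y\ge-6M$. Thus $\mu\le s_e\le6M+4$ whenever $f_e$ is chosen, and capacities and gradients are polynomially bounded as required. In a toggle we have $\lambda\le\hat u\le\hat g/(7\zeta)$, so $\sigma$ and the entries of $y$ are dyadic numbers of $O(\log M)$ bits. ∎

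The next lemma shows that the stopping rule controls the error at every single node.

**Lemma 3** *Whenever the loop stops, $y(v)>F(v)-2\eta$ for all $v$.*

**Proof 3** Suppose not. Put $\tau=\frac12\max_v(F(v)-y(v))\ge\eta$ and $r(v)=F(v)-y(v)-\tau$, so that $\max_v r(v)=\tau$ and $r(o)=-\tau$. Define
$$\Delta(v)=\psi(r(v)),\qquad \psi(x)=\max\{0,\exp(\lambda x)-1\}.$$
Then $\Delta(o)=0$ and $\max_v\Delta(v)\ge M$. We show that $\langle g,\Delta\rangle\ge\|\Delta\|/3$. This implies $\hat g/\hat u\ge1/(3\alpha)=7\zeta$, contradicting the stopping rule.

Let $\varphi(x)=x+|x|/3$, an increasing and positively homogeneous function. Then
$$\langle g,\Delta\rangle-\tfrac13\|\Delta\|=\sum_{e:v\to u}\big(\tfrac{11}3\lambda\Delta(v)-f_eX_e\big),\tag{3}$$
where $X_e=\gamma_e\varphi(\Delta(v)-\Delta(u))+(1-\gamma_e)\varphi(\Delta(v))$.

If $r(v)\le0$, then $\Delta(v)=0$ and $X_e\le0$. Suppose $r(v)>0$. The convex function $\psi$ lies above its tangent at $r(v)$, which has slope $\lambda(\Delta(v)+1)$. Using this at $r(u)$ and at $0$ gives
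$$X_e\le\lambda(\Delta(v)+1)\Big[\gamma_e\varphi(r(v)-r(u))+\tfrac43(1-\gamma_e)r(v)\Big].\tag{4}$$
From $F(v)\le w_e+\gamma_eF(u)$ we get $r(v)-\gamma_er(u)\le s_e-(1-\gamma_e)\tau$. Since $r(v)\le\tau$,
$$\gamma_e(r(v)-r(u))+2(1-\gamma_e)r(v)\le s_e.\tag{5}$$
If $r(v)\ge r(u)$, the bracket in (4) is at most $4/3$ times the left side of (5). Otherwise it equals $2/3$ times that side. In both cases it is at most $\frac43s_e$.

By Lemma 2, $f_es_e\le5/4$. So $f_eX_e\le\frac53\lambda(\Delta(v)+1)$ for every edge, and (3) is at least
$$2\lambda\sum_{e:v\to u}\Delta(v)-\tfrac53\lambda|E|.$$
The cap edge of a node maximizing $\Delta$ contributes at least $M\ge|E|$ to the sum. Hence the expression is nonnegative. ∎

**Proposition 4** *Under $Q$ updates to a discounted system, one can maintain explicit nondecreasing multiples $\tilde F(v)\ge0$ of $\eta$ with $F(v)-7\eta\le\tilde F(v)\le F(v)$, deterministically and in total time $(M/\eta+Q)M^{o(1)}$, where $M=O(|V|+|E|+1/\eta)$.*

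**Proof 4** The upper bound follows from $y\le F+\eta$ and the fact that labels never decrease. The edge $\{v,o\}$ contributed by the cap edge of $v$ has capacity at least $\lambda$. So when the loop stops, $y(v)$ is within $\zeta/\lambda\le\eta$ of its value at the last refresh of that edge. Line 4 of *Refresh* loses at most $2\eta$, Lemma 3 loses $2\eta$, and the initial rounding loses $2\eta$. The total is $7\eta$.

There are fewer than $T=M^{1+o(1)}/\eta$ toggles and at most $|E|+Q+TM^{o(1)}/\zeta$ refreshes. Each uses $O(1)$ operations of Theorem 1. ∎

## 4. Processing Multiple Costs Over Paths

Let $G$ be a directed acyclic multigraph with a sink $t$, called the target, and edge costs $c(e)\in\mathbb N^k$. Let $P(v)$ be the set of costs of paths from $v$ to $t$, and assume that their coordinates are at most $2W$. Given $0<\delta\le1/2$, we approximate every $P(v)$ while edges are deleted. Put

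$$\beta=1/\lceil8/\delta\rceil,\qquad N=16k/\beta^2,\qquad h=2\beta N.$$

Then $N$ and $h$ are integers, $h\le N$ and $h^2=64kN$.

Consider the sequence $\ell_0=0$, $\ell_{i+1}=\lfloor(1+\beta)\ell_i\rfloor+1$. Let $\Lambda$ be the set of $k$-tuples of its terms that are at most $2W$. Then $|\Lambda|=O(\log W/\delta)^k$, and every path cost $x$ satisfies $z\le x\le(1+\beta)z$ for some $z\in\Lambda$.

### 4.1 Testing One Cost Vector

Fix $z\in\Lambda$. Following the idea of Ashvinkumar (2026), we measure costs with a few random ticks whose number does not depend on the length of the path. We use two-point rounding in place of his Poisson clocks, and a test that detects deviations in both directions.

Discard every edge with $c_j(e)>2z_j$ for some $j$. If $z_j>0$, put $\hat c_j(e)=Nc_j(e)/z_j$ and $b^z_j=N$. If $z_j=0$, put $\hat c_j(e)=0$ and $b_j^z=0$. Let $R(e)$ be obtained by rounding each coordinate of $\hat c(e)$ up or down at random so that $\mathbb E\,R(e)=\hat c(e)$, independently for all coordinates and edges. Then
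$$0\le R_j(e)\le2N,\qquad \operatorname{Var}R_j(e)\le\hat c_j(e).$$

Let $B=\{-h,\dots,N\}^k$. For integer vectors $b$ with coordinates at most $N$, define $F_z(v,b)=1$ if $b\notin B$. For $b\in B$, let $F_z(t,b)$ be 0 if $\|b\|_\infty\le h$ and 1 otherwise, and for $v\ne t$ let

$$F_z(v,b)=\min\Big\{1,\ \min_{e:v\to u}\mathbb E\,F_z(u,b-R(e))\Big\}.\tag{6}$$

Each expectation has at most $2^k$ terms and is evaluated directly. The algorithm uses no randomness.

**Lemma 5** *If a path $p$ from $v$ to $t$ satisfies $z\le c(p)\le(1+\beta)z$, then $F_z(v,b^z)\le1/8$.*

**Proof 5** No edge of $p$ is discarded. Let $R(p)=\sum_{e\in p}R(e)$. Induction along $p$ gives $F_z(v,b)\le\Pr[\|b-R(p)\|_\infty>h]$ for all $b$. For $b\notin B$ both sides equal 1, because $R(p)\ge0$.

We have $\|\hat c(p)-b^z\|_\infty\le\beta N=h/2$, and each coordinate of $R(p)$ has variance at most $2N$. By Chebyshev's inequality the probability for $b=b^z$ is at most $2kN/(h/2)^2=1/8$. ∎

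For the converse we also need to find a path. Let $F_z^+$ be obtained by evaluating (6) in reverse topological order, rounding each entry up to a multiple of $1/(8|V(G)|)$ and storing a minimizing edge. Then $F_z\le F_z^+\le F_z+1/8$.

**Lemma 6** *If $F_z(v,b^z)\le3/8$, then some path $p$ from $v$ to $t$ has $c(p)\approx_\delta z$. Given $F_z^+$, it can be found by examining at most $2^k$ entries per edge of $p$.*

**Proof 6** We walk from the state $(v,b^z)$. At a state $(u,b)$ reached along a path $p$, let $x=\hat c(p)-(b^z-b)$ be the accumulated rounding error, and put
$$\Psi=F_z^+(u,b)+\frac1{h^2}\Big(\|x\|_2^2+\sum_{j=1}^k(b_j+3N)\Big).$$
Initially $\Psi\le1/2+4kN/h^2<1$. We keep $b\in B$ and $\Psi<1$.

Under these conditions $F_z^+(u,b)<1$. If $u\ne t$, the stored edge $e:u\to u'$ therefore satisfies $\mathbb E\,F^+_z(u',b-R(e))\le F_z^+(u,b)$. Moving to $(u',b-R(e))$ adds $\hat c(e)-R(e)$ to $x$. In expectation this raises $\|x\|_2^2$ by at most $\sum_j\hat c_j(e)$, and lowers $\sum_jb_j$ by exactly that amount. So some outcome of $R(e)$ does not increase $\Psi$, and we take it.

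The new state has $b_j\ge-h-2N\ge-3N$ for all $j$, so all terms of $\Psi$ are nonnegative. Its entry in $F_z^+$ is thus below 1, which shows that the new $b$ is in $B$.

Since $G$ is acyclic, the walk reaches $t$. There $\Psi<1$ implies $\|b\|_\infty\le h$ and $\|x\|_2<h$, so $\|\hat c(p)-b^z\|_\infty\le2h=4\beta N$. Hence $|c_j(p)-z_j|\le4\beta z_j\le\delta z_j/2$ when $z_j>0$. When $z_j=0$, all remaining edges have $c_j(e)=0$. It follows that $c(p)\approx_\delta z$. ∎

### 4.2 Updating the Tests

**Proposition 7** *Let $G$ have $m_G$ nodes and edges. Under edge deletions one can deterministically maintain explicit sets $L(v)\subseteq\Lambda$ that only lose elements and satisfy $L(v)\approx_\delta P(v)$. The total time is $m_G^{1+o(1)}(k\log W/\delta)^{O(k)}$.*

*At any moment, after a further computation within the same bound, one can find for any $v$ and $z\in L(v)$ a path $p$ from $v$ to $t$ with $c(p)\approx_\delta z$, in time $(k\log W/\delta)^{O(k)}$ per edge.*

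**Proof 7** Let $\eta=1/(84kN)$. For each $z\in\Lambda$ and $b\in B$ we maintain estimates $\tilde F_z(\cdot,b)$ by applying Proposition 4 to a separate discounted system. Outside $B$ we put $\tilde F_z=1$. Each edge $e:v\to u$ that is not discarded gets
$$\gamma_e=\Pr[R(e)=0],\qquad w_e=\sum_{r\ne0}\Pr[R(e)=r]\,\tilde F_z(u,b-r).$$
We add a sink $o$ and, if $\|b\|_\infty\le h$, an edge $t\to o$ with weight and discount 0. When an edge is deleted, its weight is set permanently to 1.

The weights of a system depend only on systems with smaller $\sum_jb_j$, so we process systems in that order. Estimates never decrease, so weights never decrease. Each estimate changes at most $1/\eta$ times, so each system receives at most $m_G(2^k/\eta+1)$ updates. There are $|\Lambda||B|$ systems, and Proposition 4 gives the time bound.

Suppose that $0\le F_z-\tilde F_z\le\theta$ in all systems on which that of $b$ depends. With exact values in place of the estimates, the labels of the system of $b$ would be $F_z(\cdot,b)$. Using estimates lowers each weight by at most $(1-\gamma_e)\theta$. By induction along $G$ it lowers each label by at most $(1-\gamma_e)\theta+\gamma_e\theta=\theta$. The error at $b$ is therefore at most $\theta+7\eta$. A chain of dependencies contains at most $2kN+1\le3kN$ systems, so
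$$F_z-\tfrac14\le\tilde F_z\le F_z .$$

Put $L(v)=\{z\in\Lambda\mid\tilde F_z(v,b^z)\le1/8\}$. These sets only lose elements. By Lemma 5, every element of $P(v)$ is approximated by one of $L(v)$. Every $z\in L(v)$ has $F_z(v,b^z)\le3/8$, so Lemma 6 gives the converse. To find paths we compute the tables $F_z^+$ for the current graph and use Lemma 6. ∎

## 5. Interactive Configuration Over Circuits

We now consider a smooth DNNF from which values are removed one at a time. Assigning a variable amounts to removing its other values. Let $C(g)$ be the set of costs of those certificates of gate $g$ that use no removed value. Let $C$ be this set for the root, and let $C_{i,a}$ be the set of costs of remaining solutions with $x_i=a$.

At an $\vee$-gate the sets of the children are united, and at an $\wedge$-gate they are added. A sum of two changing sets is not a path computation. It becomes one if an approximation of one summand is already being maintained, since that summand can then act as a bundle of parallel edges. We arrange the gates in logarithmically many groups so that this is always the case.

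### 5.1 Downstream and Upstream Labels

A leaf has *rank* 0, and an $\vee$-gate has the largest rank of its children. An $\wedge$-gate with children of ranks $r_1\ge r_2$ has rank $\max\{r_1,r_2+1\}$. We call its first child *heavy* and its second *light*, breaking ties arbitrarily. A light child has smaller rank than its parent.

A gate outranks all its children only if it is an $\wedge$-gate whose children have equal rank, and these have disjoint variable sets. By induction, a gate of rank $r$ has at least $2^r$ variables. Hence all ranks are at most $\lfloor\log n\rfloor$. We use Section 4 with
$$\delta=\frac{\epsilon}{\lfloor\log n\rfloor+2}.$$

**Downstream graphs.** For $r=0,1,\dots,\lfloor\log n\rfloor$ we build a graph $G_r$ on the gates of rank at most $r$ and a new target $t$. For a gate $g$ of rank exactly $r$, we let $L(g)$ be the set that Proposition 7 maintains for $g$ in $G_r$. The edges of $G_r$ are as follows.

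- If $r=0$, each leaf $x_i=a$ whose value remains has an edge to $t$ of cost $c(i,a)$.
- A gate $g$ of rank less than $r$ has an edge to $t$ of cost $z$ for each $z\in L(g)$.
- An $\vee$-gate of rank $r$ has an edge of cost 0 to each child.
- An $\wedge$-gate of rank $r$ with light child $g'$ has an edge of cost $z$ to its heavy child for each $z\in L(g')$.

**Upstream graph.** The graph $G^\uparrow$ contains all gates and a node $(i,a)$ for each value. Its target is the root.

- While value $a$ remains, $(i,a)$ has an edge of cost $c(i,a)$ to the leaf $x_i=a$.
- Each child of an $\vee$-gate has an edge of cost 0 to that gate.
- Each child of an $\wedge$-gate has an edge of cost $z$ to that gate for each $z\in L(g')$, where $g'$ is the other child.

Let $Z_{i,a}$ be the set that Proposition 7 maintains for $(i,a)$ in $G^\uparrow$, and let $Z$ be the downstream set $L$ of the root.

**Theorem 8** *Consider a smooth DNNF of size $m$ and $k$ additive costs with nonnegative integer coefficients and totals at most $W$. Under any online sequence of value removals, a deterministic algorithm maintains explicit sets that only lose elements and satisfy*
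$$Z\approx_\epsilon C,\qquad Z_{i,a}\approx_\epsilon C_{i,a}\quad\text{for all } i,a,$$
*in total time $m^{1+o(1)}(k\log W/\epsilon)^{O(k)}$. Given $z\in Z$, one remaining solution with cost $\approx_\epsilon z$ can be found within the same bound.*

**Proof 8** All the graphs are acyclic. After a removal we update $G_0,G_1,\dots$ and then $G^\uparrow$. The sets $L(g)$ only lose elements, so each graph undergoes only edge deletions.

We claim that $L(g)\approx_{(r+1)\delta}C(g)$ for every gate of rank $r$. Assume this for smaller ranks, and let $P_r(g)$ be the set of path costs from $g$ to $t$ in $G_r$. A gate of smaller rank has $P_r(g)=L(g)\approx_{r\delta}C(g)$, and a leaf has $P_0(g)=C(g)$. For an $\vee$-gate of rank $r$, the set $P_r(g)$ is the union of the sets $P_r$ of its children. For an $\wedge$-gate of rank $r$, it is the sum of $P_r$ of the heavy child and $L$ of the light child.

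By (2) and induction over the gates, $P_r(g)\approx_{r\delta}C(g)$ throughout $G_r$, regardless of the depth of the circuit. In particular, path costs are at most $e^\epsilon W\le2W$. So Proposition 7 applies and adds an error of $\delta$, proving the claim.

A certificate of the root containing the leaf $x_i=a$ consists of a chain of wires from that leaf to the root, together with a certificate of the other child at each $\wedge$-gate of the chain. Conversely, every such choice is a certificate. Therefore the path costs from $(i,a)$ in $G^\uparrow$ would be exactly $C_{i,a}$ if each $L(g')$ were replaced by $C(g')$. By the claim and (2), using $L(g')$ causes an error of at most $(\lfloor\log n\rfloor+1)\delta$. Every path to the root likewise approximates the cost of a partial assignment, so it costs at most $2W$. Proposition 7 adds $\delta$, which gives $Z_{i,a}\approx_\epsilon C_{i,a}$.

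There are $\lfloor\log n\rfloor+2$ graphs, each of size $O(m|\Lambda|)$. The total time is thus $m^{1+o(1)}(k\log W/\delta)^{O(k)}$. This has the stated form, because the factor $(\log n+2)^{O(k)}$ is $(2k)^{O(k)}$ when $k\ge\sqrt{\log n}$ and is $n^{o(1)}$ otherwise.

It remains to find a solution. We first prepare path retrieval in every $G_r$. Given $z\in L(g)$ for a gate of rank $r$, we retrieve a path in $G_r$ with cost $\approx_\delta z$. For each of its edges that comes from some $z'\in L(g')$ with $g'$ of smaller rank, we recursively find a certificate of $g'$ with cost $\approx_{r\delta}z'$. The path and these certificates form a certificate of $g$ with cost $\approx_{(r+1)\delta}z$. We apply this to the root. No gate occurs twice in a certificate, so the retrieved paths have $O(m)$ edges in total. ∎

The sets $Z_{i,a}$ do not depend on a window. A user can therefore try tighter or looser bounds at any moment, at the price of scanning at most $|\Lambda|$ vectors per value.

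### 5.2 Backtrack-Free Interaction

Approximate answers alone do not prevent dead ends. A value may be displayed because of a solution slightly outside the window, and that solution may fail the test after the next update. However, this can empty a domain only when no solution inside the window is left. From then on it suffices to offer one nearly feasible solution.

**Theorem 9** *For a smooth DNNF of size $m$, $k$ additive costs with nonnegative integer coefficients and totals at most $W$, and any window $I$, there is a deterministic $\epsilon$-configurator that processes a whole session in time $m^{1+o(1)}(k\log W/\epsilon)^{O(k)}$.*

**Proof 9** Let $s=1+\epsilon/8$, so that $e^{\epsilon/16}\le s$ and $s^4\le1+\epsilon$. Apply Theorem 8 with accuracy $\epsilon/16$ and put
$$S_i=\{a\in D_i\mid Z_{i,a}\cap I^s\ne\emptyset\}.$$
These sets are maintained with one counter per value. By Definition 3,
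$$VD_i[\rho,I]\subseteq S_i\subseteq VD_i[\rho,I^{s^2}].\tag{7}$$
If some $S_i$ is empty at the start, no solution has its cost in $I$, and we report this. Otherwise we display the sets $S_i$ for as long as those of all unassigned variables are nonempty.

Suppose that one of them becomes empty after an assignment, and let $\rho$ include that assignment. By (7), no solution extending $\rho$ has its cost in $I$. But the value just assigned was displayed, so some solution extending $\rho$ has its cost in $I^{s^2}$. Hence $Z$ contains a vector in $I^{s^3}$, and Theorem 8 gives a solution extending $\rho$ with cost in $I^{s^4}\subseteq I^{1+\epsilon}$.

For the rest of the session we display only the values of this solution. All exact valid domains are now empty, so Definition 1 is satisfied. At most one solution is retrieved in a session, and the time bound follows. ∎

### 5.3 Handling Pairwise Costs

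Since Theorem 8 retains dominated vectors, it also applies to non-monotone functions of additive costs. The cut decomposition of Frieze and Kannan (1999) puts every bounded pairwise cost approximately in this form.

**Corollary 10** *Let all domains have size at most $d$, and let $q(x)=\sum_{i<j}q_{ij}(x_i,x_j)$ with rational terms in $[-1,1]$. After offline processing of $q$ in time polynomial in its size and $d/\epsilon$, value removals in a smooth DNNF of size $m$ can be processed in total time $2^{(d/\epsilon)^{O(1)}}m^{1+o(1)}$. For each value the algorithm maintains a set within Hausdorff distance $\epsilon n^2$ of the set of $q$-costs of the remaining solutions with that value.*

**Proof 10** Place the terms of $q$ in a $dn\times dn$ matrix $A$ indexed by literals, with zeros elsewhere. Write $A(S,S')$ for the sum of the entries in $S\times S'$. A solution with literal set $X$ has cost $A(X,X)$.

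Alon and Naor (2006) give a deterministic polynomial algorithm that finds, for any matrix $A'$, sets $S,S'$ for which $|A'(S,S')|$ is at least $\kappa$ times the maximum possible, where $\kappa>0$ is an absolute constant. Put $\tau=\kappa\epsilon/(2d^2)$ and start with $A'=A$. While the sets found satisfy $|A'(S,S')|\ge\tau(dn)^2$, subtract $\tau\operatorname{sign}A'(S,S')$ from all entries in $S\times S'$.

Each round lowers the sum of squared entries by at least $\tau^2(dn)^2$, so there are at most $\tau^{-2}$ rounds. At the end $|A'(X,X)|\le\epsilon n^2/2$ for every $X$. Thus $q$ is within $\epsilon n^2/2$ of
$$\sum_l\pm\tau\,|X\cap S_l|\,|X\cap S'_l|.$$
The at most $2\tau^{-2}$ counts in this expression are additive costs with totals at most $n$. Apply Theorem 8 to them with accuracy $\epsilon'=\epsilon\tau/8$, and evaluate the expression on each maintained vector. This adds an error of at most $\tau^{-1}(e^{2\epsilon'}-1)n^2\le\epsilon n^2/2$. The powers of $\log n$ in the running time are absorbed as in Proof 8. ∎

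## 6. Complexity of Stronger Guarantees

The scheme of Andersen et al. (2010) keeps one bound exact. The following reduction, modeled on those of Roditty and Zwick (2011), shows what this would entail for sessions, even over an MDD with a single cost.

**Proposition 11** *Suppose that exact valid domains can be maintained throughout a session in total time $m^{1+o(1)}$, for merged MDDs with one polynomially bounded additive cost and a fixed upper bound. Then the min-plus product of two $N\times N$ matrices with polynomially bounded nonnegative integer entries can be computed in time $N^{2+o(1)}$.*

**Proof 11** Let $A,A'$ have entries in $\{0,\dots,U\}$. Given a matrix $\Theta$ with entries in $\{0,\dots,2U\}$, we use one session to decide for all $t,j$ whether $\min_l(A_{tl}+A'_{lj})\le\Theta_{tj}$. Simultaneous binary search then gives the product in $O(\log N)$ sessions.

Take Boolean variables $x_1,\dots,x_N$ and three further variables. For each $(s,l,j,t)\in\{1,\dots,N\}^4$ there is a solution in which $x_s$ is the only Boolean variable equal to 1, and
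$$x_{N+1}=(s,l),\qquad x_{N+2}=(l,j),\qquad x_{N+3}=(j,t).$$
One extra solution sets all Boolean variables to 0 and the other three to a dummy value. An MDD for this set only has to remember $s$, then $l$, then $j$. It has $O(N^2)$ edges and can be built in that time.

Let $J=2U+1$. The three displayed values cost $sJ+A_{sl}$, $A'_{lj}$ and $(N-t)J+2U-\Theta_{tj}$ respectively. All other values cost 0. With the bound $K=NJ+2U$, the solution $(s,l,j,t)$ is affordable exactly when
$$(s-t)J+A_{sl}+A'_{lj}\le\Theta_{tj}.$$
Assign $x_1=0,x_2=0,\dots$ in turn. These choices are valid because of the extra solution. After $t-1$ of them only solutions with $s\ge t$ remain, and those with $s>t$ violate the inequality. At that moment $(j,t)$ is valid for $x_{N+3}$ if and only if $\min_l(A_{tl}+A'_{lj})\le\Theta_{tj}$. ∎

Two standard reductions explain the other restrictions.

**Retraction.** Given $N$ Boolean vectors of length $d$, an MDD of size $O(Nd)$ represents the pairs $(i,x)$ for which $x$ is orthogonal to the $i$-th vector. A query vector can be tested by assigning its coordinates for as long as they are valid, and then retracting them. So almost-linear initialization and $m^{o(1)}$ amortized time per assignment or retraction would solve the Orthogonal Vectors problem in time $(Nd)^{1+o(1)}$. No costs are needed for this.

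**Number of costs.** Given a 3-CNF formula with $k$ clauses, take the MDD of all assignments, let cost $j$ count the false literals of clause $j$, and bound each cost by 2. For $\epsilon<1/2$ an $\epsilon$-configurator decides satisfiability. A running time of $2^{o(k)}m^{O(1)}$ would therefore contradict the Exponential Time Hypothesis (Impagliazzo, Paturi, & Zane, 2001).

## 7. Related Work

**Paths with Several Costs.** Approximation by scaling gives running times proportional to the size of the graph times the number of edges on a path (Lorenz & Raz, 2001; Andersen et al., 2010). Ashvinkumar, Bernstein, and Karczmarz (2025) obtained polynomial improvements for directed graphs. Ashvinkumar (2026) reached near-linear time for any fixed number of upper bounds, and his is the closest work to Section 4. The table of failure probabilities under random ticks is his idea, as is the retrieval of paths by conditional expectations. Section 4 makes the test two-sided and maintains the table under deletions.

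**Dynamic Algorithms.** The dual interior point framework and its data structure are due to van den Brand et al. (2024). Liu (2025) maintained approximate single-source distances under insertions in almost-linear time, and Cui et al. (2026) did so under deletions as well. Proposition 4 is a discounted, acyclic counterpart of the latter result, which we prove in the form we need. The exponential direction in Lemma 3 is a smooth version of region growing (Leighton & Rao, 1999). Henzinger, Neumann, Räcke, and Schmid (2023) maintain dynamic programs with monotone rows. Their bounds depend on the depth of the program and on how many rows an update can reach, and both can be large in a compiled circuit.

**Compiled Representations.** Andersen et al. (2010) name DNNF languages as possible targets for cost configuration and leave other representations to future work. Our upstream graph follows the backward pass of Darwiche (2003). The rank of a gate is a Horton–Strahler number, and reducing a nonlinear system to a sequence of linear ones along this number is familiar from Newton iteration over semirings (Esparza, Kiefer, & Luttenberger, 2010).

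## 8. Conclusions and Future Work

For a fixed number of nonnegative, polynomially bounded additive costs and a fixed tolerance, a whole configuration session without retraction takes almost-linear time in the size of a smooth DNNF. The configurator accepts lower and upper bounds, keeps every solution within those bounds reachable, and never forces the user to backtrack.

We have not implemented the algorithm, and the overhead of Theorem 1 makes it unlikely to be practical in its present form. It would be useful to replace that overhead by a polylogarithmic factor, and to determine the best exponent of $1/\epsilon$. We also leave open the case of circuits that are not smooth, where the usual smoothing step can enlarge the circuit by a factor of $n$.
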